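# Estimating p Causal Effects from d log p Experiments Through the Hidden Sparsity of Non-Gaussian Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many randomized samples are needed to learn the linear effects of $p$ treatments when observational data, confounded by $d$ hidden variables, are plentiful. The noise distributions are arbitrary, the treatments may depend on each other in any way, and neither the effect nor the bias is assumed to be sparse. We prove that the observational distribution nevertheless determines the effect up to a vector that is $d$-sparse in one fixed basis, apart from at most $g$ directions in which the treatments are exactly Gaussian. A matrix weighted estimator exploits this without knowing the basis. Once the ratio of observational to interventional data exceeds a threshold, its mean squared error from $m$ interventional samples is of order $(g+d\log(ep/d))/m$. This rate is minimax optimal. For bounded, non-degenerate treatments $g=0$, so the required experiment size falls from order $p$ to order $d\log(ep/d)$.

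## 1 Introduction

Randomization removes hidden confounding, but its cost grows with the number of treatments. With $m$ randomized samples, the linear effects of $p$ treatments can be learned with squared error of order $p/m$. Observational records are often far more numerous, and one would like them to bear most of this cost.

Kladny et al. (2023) study this problem in a linear Gaussian model. They combine the observational and interventional least squares estimators through a weight matrix. Their optimal matrix relies on the experiment in essentially one direction, and with abundant observational data its error is of order $1/m$. However, this matrix is an oracle: it depends on the unknown confounding bias. Their plug-in version has the same limit distribution as the experiment alone, and for finite-sample gains they assume that the bias is small or sparse.

This leaves open whether the factor $p$ can be removed without such assumptions. We show that it can, up to a logarithm, when there are few confounders and no linear combination of the treatments is Gaussian. The observational distribution then contains the equivalent of $p$ linearly independent noiseless experiments, **at most $d$ of which report a wrong outcome**. The real experiment only has to find and correct these errors.

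Our contributions are as follows.

- We prove this sparsity property for every observational distribution, with no moment, genericity or independent-source assumption (Thm. 4.1).
- We construct an estimator with error of order $(g+d\log(ep/d))/m$ and prove a matching lower bound (Thms. 4.3 and 4.4).
- We show that polynomially many observational samples suffice under a quantitative non-Gaussianity condition, at the price of an extra term $d^2/m$ (Thm. 4.6).
- We show that, under a rank condition, the asymptotic constant is at most $(g+d)\sigma^2$ when observational data are abundant. For $g=0$ and $d=1$ this is the constant of the oracle (Thm. 4.7).

## 2 Related Work

Shrinking an unbiased estimator toward a biased one goes back at least to Green and Strawderman (1991), and was developed for causal effects by Rosenman et al. (2023) and Kladny et al. (2023). Chen et al. (2021) and Lin et al. (2026) quantify what can be gained as a function of a bound on the bias. Kallus et al. (2018) place the bias in a low-dimensional class chosen in advance. Pfister and Peters (2022) and Schur et al. (2026) exploit sparsity of the effect itself. In our setting, sparsity is a consequence of the model.

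Work on multiple treatments often infers the confounder from the dependence among treatments (Wang and Blei, 2019; see D'Amour, 2019, for limitations). Zheng et al. (2021) and Miao et al. (2023) use an identifiable model for the treatment–confounder distribution, such as a factor model. Ćevid et al. (2020) use dense confounding and a sparse effect. We allow arbitrary dependence in the treatment noise, so the confounder's loadings need not be identifiable.

The closest identification results concern linear models with finitely many *independent scalar* non-Gaussian sources (Hoyer et al., 2008; Salehkaleybar et al., 2020). If all competing models have that form, a statement like Thm. 4.1 can be read off from the uniqueness of the mixing directions (Eriksson and Koivunen, 2004). Schkoda et al. (2024) and Tramontano et al. (2025) use rank conditions on cumulants in such models. Tramontano et al. (2024) allow dependent errors and characterize generic identifiability from the missing edges of a known graph. Our model has no scalar sources, and its graph may be complete. We are not aware of an earlier description of its identified set, or of its interventional sample complexity.

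Several of our tools are borrowed. Differentiating a log characteristic function and then applying Marcinkiewicz's theorem is the method behind the Darmois–Skitovich theorem (Kagan et al., 1973). The absence of Gaussian linear combinations is a classical condition in errors-in-variables regression (Reiersøl, 1950), where Ben-Moshe (2021) also builds an estimator from derivatives of the log characteristic function. Linear equations of which a few are wrong appear in the study of invalid instruments (Kang et al., 2016). The step from geometry to risk is a standard Gaussian width argument (Gordon, 1988; Chandrasekaran et al., 2012).

## 3 Setting & Preliminaries

**Notation.** Norms are Euclidean or Hilbert–Schmidt. $C,c>0$ denote universal constants that may change between occurrences. We identify $v\in\mathbb R^p$ with $(v,0)\in\mathbb R^{p+1}$ and write $\bar a=(-a,1)$ for $a\in\mathbb R^p$. The orthogonal projection onto a subspace $L$ is $\Pi_L$. Constant random variables count as Gaussian.

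**Causal Model.** For $1\le d\le p$, the treatment $X\in\mathbb R^p$, the hidden confounder $Z\in\mathbb R^d$ and the outcome $Y$ satisfy

$$
X\leftarrow BZ+N_X,\qquad Y\leftarrow X^\top\alpha+\varepsilon,\qquad N_X\ \text{independent of}\ (Z,\varepsilon). \tag{1}
$$

The matrix $B$ and the laws of $N_X$ and $(Z,\varepsilon)$ are unknown and unrestricted. The model of Kladny et al. (2023) is the case $\varepsilon=Z^\top\gamma+N_Y$ with Gaussian noise. We write $R=(X,Y)$ and let $P$ be its observational law.

**Definition 3.1 (Identified Set).** $\mathcal A_d(P)$ is the set of effects $\alpha$ of all models (1) with observational law $P$.

**Definition 3.2 (Gaussian Dimension).** $g(P)$ is the largest dimension of a subspace $U\subseteq\mathbb R^p$ such that $u^\top X$ is Gaussian under $P$ for all $u\in U$.

**Data.** We observe $n$ independent draws from $P$. We also observe $m$ independent draws from the intervened model, in which $X\sim\mathcal N(0,I_p)$ is independent of $(Z,\varepsilon)$. The latter form the matrix $X_I$ and the vector $y_I$. A design covariance $\Sigma\succ0$ is covered by whitening, which preserves $d$ and $g(P)$ and measures the error in the $\Sigma$-norm.

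**Goal.** We want to minimize $\mathrm{MSE}(\hat\alpha)=\mathbb E\|\hat\alpha-\alpha\|^2$. All statements about risk concern *normalized* models, for which $\|\alpha\|\le1$ and $\sigma^2:=\mathbb E\varepsilon^2\le1$. Given upper bounds on these two quantities, this is a choice of units for $Y$.

**The Oracle.** Suppose that the noise is centered. Let $\Delta\neq0$ be the asymptotic bias of observational least squares, and let $\Sigma_I=\sigma^2(X_I^\top X_I)^{-1}$. As $n\to\infty$, the oracle weight of Kladny et al. (2023) tends to $\Delta\Delta^\top(\Sigma_I+\Delta\Delta^\top)^{-1}$. Its risk given $X_I$ is

$$
\frac{\|\Delta\|^2}{1+\Delta^\top\Sigma_I^{-1}\Delta}\sim\frac{\sigma^2}{m}\qquad(m\to\infty). \tag{2}
$$

Interventional least squares $\hat\alpha_I$ has asymptotic risk $p\sigma^2/m$.

## 4 Hidden Sparsity and Its Use in Estimation

### 4.1 The Identified Set

**Theorem 4.1 (Hidden Sparsity).** *For every law $P$ on $\mathbb R^{p+1}$ there are linearly independent vectors $x_1,\dots,x_q\in\mathbb R^p$, with $q\ge p-g(P)$, and numbers $y_1,\dots,y_q$ with the following property. For every $d$ and every $a\in\mathcal A_d(P)$,*

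$$
\#\{j:\ x_j^\top a\neq y_j\}\le d .
$$

The proof is in App. A.1. The pairs $(x_j,y_j)$ depend only on $P$. One basis therefore serves for all models that explain $P$, although they may have different confounders and different matrices $B$.

For intuition, let $R$ be compound Poisson. A jump $(x,y)$ caused by the treatment noise satisfies $y=x^\top\alpha$. Any other jump has $x$ in the column space of $B$. Among jumps with linearly independent $x$, at most $d$ are of the second kind.

A general law has no such jumps. The proof replaces them by the common complex zeros of the second-order differential equations satisfied by the log characteristic function. Hilbert's Nullstellensatz and Marcinkiewicz's theorem show that these zeros miss only Gaussian directions.

**Corollary 4.2.** *Let $g=g(P)$. The set $\mathcal A_d(P)$ lies in a union of at most $(ep/d)^d$ affine subspaces of dimension at most $g+d$. Given $\alpha\in\mathcal A_d(P)$, for almost every choice of $g+d+1$ treatment values $x$, the causal contrasts $x^\top\alpha$ and the law $P$ determine $\alpha$.*

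### 4.2 A Rank-Penalized Estimator

We do not estimate the basis. Instead, we use a rank constraint from which the sparsity follows.

For three independent observational records $R_1,R_2,R_3$, put

$$
S=R_1+R_2+R_3,\qquad \Gamma=\tfrac32\sum_{i=1}^3(R_i-S/3)^{\otimes3}.
$$

The tensor $\Gamma$ is Fisher's unbiased estimator of the third cumulant. Fix a feature map $\psi$ from $\mathbb R^{p+1}$ to a separable real Hilbert space $\mathcal H$, and a known finite bound $\mu\ge\mathbb E\|\Gamma\|^2\|\psi(S)\|^2$ with $\mu>0$. Define

$$
T=\mathbb E[\Gamma\otimes\psi(S)] .
$$

We view $T$ as a symmetric trilinear map on $\mathbb R^{p+1}$ with values in $\mathcal H$. For $w\in\mathbb R^{p+1}$, its slice is the linear operator

$$
T[w]:\mathbb R^p\to\mathcal H^{p+1},\qquad T[w]v=\big(T(w,v,e_l)\big)_{l=1}^{p+1}.
$$

Model (1) implies $\operatorname{rank}T[\bar\alpha]\le d$ (Lemma B.2). Let $\hat T$ be the average of $\Gamma\otimes\psi(S)$ over $\lfloor n/3\rfloor$ disjoint triples.

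**Definition 4.1 (Rank-Penalized Estimator).** Let $\hat D(a)$ be the distance of $\hat T[\bar a]$ from the operators of rank at most $d$. The estimator $\hat\alpha$ is any measurable choice of

$$
\hat\alpha\in\arg\min_{\|a\|\le1}\Big\{\|y_I-X_Ia\|^2+\frac n\mu\hat D(a)^2\Big\}. \tag{3}
$$

Our default is the *Fourier feature map* $\psi(s)=(t\mapsto e^{it^\top s})$, with values in $L^2(\mathcal N(0,I_{p+1});\mathbb C)$ regarded as a real Hilbert space. Its inner products are Gaussian kernel values. If $\mathbb E\|R\|^6\le M$, one can take $\mu=61M$, because $\|\Gamma\|\le\frac32(\sum_i\|R_i\|^2)^{3/2}$.

**Relation to Matrix Weighting.** We have $\hat D(a)=\min_{\dim L=d}\|\hat T[\bar a]\Pi_{L^\perp}\|$. At the optimal $L$, the penalty in (3) equals $(a-\tilde\alpha_O)^\top H(a-\tilde\alpha_O)$ plus a constant, where $H\succeq0$ and $\tilde\alpha_O$ is an observational moment estimator. If $m\ge p$ and $\|\hat\alpha\|<1$, then

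$$
\hat\alpha=W\hat\alpha_I+(I_p-W)\tilde\alpha_O,\qquad W=(X_I^\top X_I+H)^{-1}X_I^\top X_I .
$$

Thus (3) is a matrix weighted estimator in which higher moments supply both the weight and the observational component.

### 4.3 The Minimax Rate

**Theorem 4.3 (Upper Bound).** *Let $\mathcal P$ be a weakly compact set of laws with $g(P)\le g$ and $\mathbb E_P\|R\|^6\le M$, for example a single such law. Use Fourier features and $\mu=61M$. There is $r_{\mathcal P}<\infty$ such that, for all $m\ge1$, all $n\ge r_{\mathcal P}\,m$ and every normalized model with $P\in\mathcal P$,*

$$
\mathrm{MSE}(\hat\alpha)\le C\min\Big\{1,\ \frac{g+d\log(ep/d)}{m}\Big\}.
$$

The proof is in App. A.3. The constant $C$ is universal. Weak non-Gaussianity or an ill-conditioned basis raises the required ratio $n/m$, but not the required number of experiments. The estimator does not use $g$, and $m$ may be much smaller than $p$. Knowledge of $d$ can also be dropped (App. C).

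**Theorem 4.4 (Lower Bound).** *Under $P$, let $X$ have independent centered coordinates of unit variance, of which exactly the first $g$ are Gaussian. Let $Y\sim\mathcal N(0,1/2)$ be independent of $X$. Then $g(P)=g$. For every estimator, even one that knows $P$, some normalized model with observational law $P$ has*

$$
\mathrm{MSE}\ge c\min\Big\{1,\ \frac{g+d\log(ep/d)}{m}\Big\}.
$$

The proof is in App. A.4. The case $g=p$ shows that the oracle rate (2) cannot be reached uniformly over Gaussian models. Bounded treatments are at the other extreme.

**Corollary 4.5 (Bounded Treatments).** *Fix $\nu\in(0,1]$ and $M_Y\ge2$. Consider all normalized models whose observational law satisfies $X\in[-1,1]^p$, $\operatorname{Cov}(X)\succeq\nu I_p$ and $\mathbb EY^6\le M_Y$. Once $n/m$ exceeds a threshold depending only on $(p,\nu,M_Y)$, the minimax mean squared error is, up to universal constants,*

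$$
\min\Big\{1,\ \frac{d\log(ep/d)}{m}\Big\}.
$$

Indeed, this class of laws is tight and weakly closed, has bounded sixth moments, and has $g=0$. It contains the law of Thm. 4.4 with uniform $\pm1$ coordinates.

### 4.4 An Explicit Observational Sample Size

The threshold in Thm. 4.3 comes from compactness. A different argument gives a polynomial threshold. For $0\le h<p$, define the non-Gaussianity margin

$$
\kappa_h=\min_{\substack{U\subseteq\mathbb R^p\\ \dim U=h+1}}\ \max_{u\in U,\ \|u\|=1}\|T(u,u,u)\|.
$$

For Fourier features, $\kappa_h>0$ whenever $h\ge g(P)$. This follows from Lemmas B.1 and B.2(b) and compactness of the set of subspaces.

**Theorem 4.6 (Polynomial Sample Size).** *For any feature map and any normalized model with $\kappa_h>0$,*

$$
n\ge\max\Big\{3,\ \frac{441\,\mu\,d^2p^{7}}{\kappa_h^2}\,m\Big\}
\quad\Longrightarrow\quad
\mathrm{MSE}(\hat\alpha)\le C\,\frac{h+d^2+d\log(ep/d)}{m}.
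$$

The proof is in App. A.5. For $h=g(P)$ and $d=O(\log p)$, this is again the optimal rate.

### 4.5 Matching the Oracle

The logarithm is the cost of locating the $d$ wrong equations. It disappears asymptotically when the rank constraint holds with equality.

**Theorem 4.7 (Asymptotic Constant).** *Use Fourier features. Fix a normalized model with $\mathbb E\|R\|^6<\infty$, $\|\alpha\|<1$ and $\operatorname{rank}T[\bar\alpha]=d$. There are finite $r_0$ and $C_0$, depending on the model and on $\mu$, such that if $n/m\to r\in(r_0,\infty)$, then*

$$
\lim_{m\to\infty}m\,\mathrm{MSE}(\hat\alpha)\le\big(g(P)+d\big)\sigma^2+\frac{C_0}{r}.
$$

The proof is in App. A.6. This is the sampling regime of Kladny et al. (2023). Their regularized plug-in weight differs from $I_p$ by $O_P(1/m)$, so its limit distribution has total variance $p\sigma^2$ for every $r$.

## 5 Examples

**The Sparsity Level Is Exact.** Let $X$ be uniform on $\{\pm1\}^p$, and let $Y$ be Gaussian and independent of $X$. The zeros used in App. A.1 are then the $p$ treatment axes, so $(x_j,y_j)=(e_j,0)$. Every element of $\mathcal A_d(P)$ is therefore $d$-sparse. The construction in App. A.4 shows that every $d$-sparse vector belongs to $\mathcal A_d(P)$.

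**Dependent Treatment Noise.** By Cramér's decomposition theorem, $g(P)=0$ as soon as no nonzero linear combination of $N_X$ is Gaussian. This holds for every bounded or discrete $N_X$ that is not confined to a hyperplane, whatever the law of the confounder.

**A Polynomial Margin.** Let $R$ be centered and take $\psi(s)=(1,s)$. Then $T$ consists of the third and fourth cumulant tensors, and one can take $\mu=C\,\mathbb E\|R\|^6+C\,\mathbb E\|R\|^8$. Hence $\kappa_0\ge\min_{\|u\|=1}|\operatorname{cum}_4(u^\top X)|$. Suppose that $Z$ is Gaussian and that $N_X$ is an unknown rotation of independent variables with fourth cumulants at least $\beta>0$. Then $\kappa_0\ge\beta/p$.

**One Confounder.** Let $d=1$, $B=b\neq0$ and $\varepsilon=\gamma Z+N_Y$, with $\gamma\neq0$ and $N_Y$ independent of $Z$. This is the structure simulated by Kladny et al. (2023). Suppose now that $Z$ is non-Gaussian and $g(P)=0$.

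Let $F$ and $F_Z$ be the log characteristic functions of $R$ and $Z$. For $v\in\mathbb R^p$ and small $t\in\mathbb R^p$,

$$
\partial_{\bar\alpha}\partial_v\partial_bF(t,0)=\gamma\,(b^\top v)\,\|b\|^2F_Z'''(b^\top t).
$$

So $\operatorname{rank}T[\bar\alpha]=1$ by Lemma B.2. Thm. 4.7 gives the constant $\sigma^2+C_0/r$, which matches the oracle (2) as $r\to\infty$, for every $p$.

## 6 Discussion

**Assumptions.** The substantive assumption is that confounding shifts the treatments within a $d$-dimensional subspace, independently of their other sources of variation. We also use linearity of the treatment effect and a Gaussian experimental design. The confounder may affect the outcome nonlinearly, and the observational treatments need not be close to the experimental ones in distribution.

**Observational Cost.** The threshold in Thm. 4.3 is not explicit and depends on $p$. The explicit threshold in Thm. 4.6 has an exponent that we have not optimized. We do not know whether its extra term $d^2$ can be removed while $n$ stays polynomial.

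**Computation.** Problem (3) is not convex. It is constrained least squares in $a$ for fixed $L$, and an eigenvalue problem in $L$ for fixed $a$. Our guarantees concern a global minimizer. We prove nothing about algorithms for finding one, and we report no simulations.

## 7 Conclusion

Outside the Gaussian directions of the treatments, $d$ hidden confounders leave only a $d$-sparse ambiguity in a linear causal effect. With enough observational data, the minimax experiment size is therefore of order $g+d\log(ep/d)$. For bounded, non-degenerate treatments, it is linear in the number of confounders and only logarithmic in the number of treatments.

# Appendix

Throughout, $\varphi$ is the characteristic function of $R$. We fix an open ball $O$ around $0$ on which $|\varphi-1|<1$, and let $F=\log\varphi$ on $O$. Derivatives of $F$ are taken in the sense of distributions. We repeatedly use that a set of size $p$ has at most $(ep/d)^d$ subsets of size at most $d$, and hence at most $(ep/d)^{2d}$ of size at most $2d$.

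For $\rho>0$, define

$$
V_\rho(T)=\big\{u\in\mathbb R^p:\ \|u\|=1,\ \exists L\subseteq\mathbb R^p,\ \dim L\le2d,\ \|T[u]v\|\le\rho\|v\|\ \ \forall v\in L^\perp\big\}.
$$

For $s\ge1$, call a set of unit vectors **$s$-simple** if it lies within distance $p^{-1/2}$ of a union of at most $e^s$ linear subspaces of dimension at most $s$. Lemma B.3 turns this property of $V_\rho(T)$ into a risk bound.

## A Proofs

### A.1 Theorem 4.1

Let $\mathcal Q$ be the set of real quadratic forms $Q$ on $\mathbb R^{p+1}$ for which $Q(\partial)F$ is constant on $O$. Let

$$
\mathcal Z=\{z=(z_x,z_y)\in\mathbb C^p\times\mathbb C:\ Q(z)=0\ \text{for all }Q\in\mathcal Q\}.
$$

Choose $z_1,\dots,z_q\in\mathcal Z$ with real parts $(x_j,y_j)$ such that $x_1,\dots,x_q$ is a basis of $\operatorname{span}\{\operatorname{Re}z_x:z\in\mathcal Z\}$. This construction uses only $P$.

*Step 1: $q\ge p-g(P)$.* Let $u\in\mathbb R^p$ be orthogonal to all $x_j$. The set $\mathcal Z$ is invariant under multiplication by $i$, so the linear form $\ell(z)=u^\top z_x$ vanishes on $\mathcal Z$. By the Nullstellensatz, $\ell^N=\sum_kf_kQ_k$ for some $N\ge1$, finitely many $Q_k\in\mathcal Q$ and complex polynomials $f_k$. Therefore

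$$
\partial_u^{N+1}F=\sum_kf_k(\partial)\,\partial_u\,Q_k(\partial)F=0\quad\text{on }O.
$$

By Lemma B.1, $u^\top X$ is Gaussian. These vectors $u$ form a subspace of dimension $p-q$, so $p-q\le g(P)$.

*Step 2: each model contributes to $\mathcal Q$.* Take any model (1) with observational law $P$ and effect $a$. Then $R=R'+R''$ with independent summands

$$
R'=(N_X,\ a^\top N_X),\qquad R''=(BZ,\ a^\top BZ+\varepsilon). \tag{A}
$$

Their characteristic functions do not vanish on $O$. They thus have continuous logarithms $F_1,F_2$ vanishing at $0$, and $F=F_1+F_2$.

Since $\bar a^\top R'=0$, the function $F_1$ is constant on segments of $O$ parallel to $\bar a$. Hence $\partial_{\bar a}F_1=0$. In the same way, $\partial_vF_2=0$ for every $v\in\mathbb R^p$ orthogonal to $\operatorname{col}(B)$. It follows that $\partial_v\partial_{\bar a}F=0$, that is,

$$
(v^\top z_x)(z_y-a^\top z_x)\in\mathcal Q\qquad\text{for all }v\perp\operatorname{col}(B). \tag{B}
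$$

*Step 3: counting.* Suppose that $y_j\neq x_j^\top a$. The second factor in (B) is then nonzero at $z_j$, so the first vanishes for all $v\perp\operatorname{col}(B)$. Taking real parts gives $x_j\in\operatorname{col}(B)$. This space contains at most $d$ of the linearly independent vectors $x_j$. ∎

### A.2 Corollary 4.2

For each $J\subseteq\{1,\dots,q\}$ with $|J|\le d$, let $A_J=\{a:x_j^\top a=y_j\ \forall j\notin J\}$. These affine subspaces cover $\mathcal A_d(P)$ and have dimension $p-q+|J|\le g+d$.

Each space $\operatorname{span}(A_J-\alpha)$ has dimension at most $g+d+1$. Almost every matrix with $g+d+1$ rows is injective on each of these finitely many spaces. Such a matrix separates $\alpha$ from every other element of $\mathcal A_d(P)$. ∎

### A.3 Theorem 4.3

Put $k=g+d\log(ep/d)$. By Lemma B.3, it suffices to find one $\rho>0$ such that $V_\rho(T_P)$ is $2k$-simple for all $P\in\mathcal P$. The bound $\|\hat\alpha-\alpha\|\le2$ then supplies the minimum with $1$.

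*Step 1: a stable form of (B).* Fix $P$ and take $z_j,x_j$ from App. A.1. If $q=0$, then $g\ge p$ and any $\rho$ works. So let $q\ge1$.

For a real symmetric $(p+1)\times(p+1)$ matrix $A$, put

$$
\Lambda A=\Big(\sum_{i,i'}A_{ii'}\,T(e_i,e_{i'},e_l)\Big)_{l=1}^{p+1}.
$$

If $\Lambda A=0$, Lemma B.2(b) shows that the form $z\mapsto z^\top Az$ lies in $\mathcal Q$. Hence $z_j^\top Az_j=0$ for all $j$.

The real-linear maps $A\mapsto z_j^\top Az_j$ thus vanish on $\ker\Lambda$. Their domain is finite-dimensional, so $|z_j^\top Az_j|\le K\|\Lambda A\|$ for some $K=K(P)>0$. Taking $A=(uv^\top+vu^\top)/2$, and bounding each modulus below by that of its real part, we get

$$
|x_j^\top u|\,|x_j^\top v|\le K\,\|T[u]v\|\qquad(u,v\in\mathbb R^p). \tag{C}
$$

*Step 2: a single law.* Let $\tau>0$ be the least singular value of the matrix with columns $x_1,\dots,x_q$. Set $\rho(P)=\tau^2/(Kp^{3/2})$. Take $u\in V_{\rho(P)}(T)$ with associated subspace $L$, and let

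$$
J=\{j:\operatorname{dist}(x_j,L)<\tau/\sqrt p\}.
$$

We claim that $|J|\le2d$. Otherwise there is a unit vector $(\beta_j)_{j\in J}$ with $\Pi_L\sum_j\beta_jx_j=0$. This gives the contradiction

$$
\tau\le\Big\|\sum_{j\in J}\beta_jx_j\Big\|\le\sum_{j\in J}|\beta_j|\operatorname{dist}(x_j,L)<\tau .
$$

For $j\notin J$, maximizing (C) over unit vectors $v\perp L$ gives $|x_j^\top u|\le K\rho(P)\sqrt p/\tau$. The distance of $u$ from $E_J=\{x_j:j\notin J\}^\perp$ is therefore at most $K\rho(P)p/\tau^2=p^{-1/2}$.

There are at most $(ep/d)^{2d}$ spaces $E_J$, each of dimension at most $g+2d$. So $V_{\rho(P)}(T_P)$ is $2k$-simple.

*Step 3: uniformity.* The map $P\mapsto T_P$ is continuous on $\mathcal P$ for the weak topology. Indeed, $\Gamma\otimes\psi(S)$ is a continuous function of the triple and has second moment at most $\mu$. Skorokhod's representation and uniform integrability then give convergence of its mean.

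Cover $\mathcal P$ by finitely many open sets $\{P:\|T_P-T_{P_l}\|<\rho(P_l)/2\}$, and let $\rho=\min_l\rho(P_l)/2$. On the $l$-th set, $V_\rho(T_P)\subseteq V_{\rho(P_l)}(T_{P_l})$. Lemma B.3 now applies with $r_{\mathcal P}=\max\{3,\mu\sqrt p/\rho^2\}$. This threshold does not depend on $d$. ∎

### A.4 Theorem 4.4

By Cramér's theorem, a sum of independent variables is Gaussian only if each summand is. Thus $g(P)=g$.

*Step 1: models that explain $P$.* For $(X,Y)\sim P$ and $a\in\mathbb R^p$, put $\varepsilon=Y-a^\top X$. We obtain a model (1) with effect $a$ in two cases.

- If $a$ is supported on a set $J$ of size $d$, take $Z=X_J$. Let $N_X$ be $X$ with those coordinates set to zero.
- If $a\neq0$ is supported on the first $g$ coordinates, take $b=a/\|a\|$, $Z=b^\top X$ and $N_X=X-bZ$. Here $Z$ and $N_X$ are independent by Gaussianity. Pad $Z$ with zeros if $d>1$.

These models are normalized when $\|a\|^2\le1/2$.

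*Step 2: divergences.* An interventional record is $(\tilde X,\ a^\top(\tilde X-X)+Y)$, with $\tilde X\sim\mathcal N(0,I_p)$ independent of $(X,Y)$. Call its law $P_a^{\mathrm{int}}$. Revealing $X$ can only increase the divergence, so

$$
\mathrm{KL}(P_a^{\mathrm{int}}\,\|\,P_0^{\mathrm{int}})\le\mathbb E\big(a^\top(\tilde X-X)\big)^2=2\|a\|^2 .
$$

The observational sample has the same law for all $a$.

*Step 3: packing.* We use the standard volumetric and sparse Varshamov–Gilbert packings (e.g., Raskutti et al., 2011). They show that one of the two families in Step 1 contains $N\ge2$ unit vectors with pairwise distances at least $c$ and

$$
\log N\ge c\max\{g,\ d\log(ep/d)\}.
$$

Scale these vectors by $t$, where $t^2=\min\{1/2,\ \log N/(32m)\}$, and add the vector $0$. Each $m$-sample divergence from $a=0$ is then at most $(\log N)/16$.

Under this condition, Tsybakov (2009, Thm. 2.5) states that every estimator errs by at least half the minimal separation, with probability at least $1/4$, under one of the hypotheses. Its mean squared error there is at least $ct^2$. ∎

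*Remark.* The singular covariance of $N_X$ above is not essential. Suppose that every coordinate of $X$ has a non-degenerate Gaussian summand. Then $(Z,\varepsilon)$, before padding, has a non-singular Gaussian summand. A small independent isotropic part of $Z$ can therefore be moved into $N_X$ without changing either data distribution.

### A.5 Theorem 4.6

Put $\rho=\kappa_h/(21dp^3)$ and $V=V_\rho(T)$. We show that $V$ is $s$-simple with $s=h+4d^2+2d\log(ep/d)$. The claim then follows from Lemma B.3. We may assume that $V$ is nonempty.

We use the following fact on barycentric spanners (Awerbuch and Kleinberg, 2008). Every bounded set of vectors contains a basis of its span in which all its elements have coefficients in $[-2,2]$. To see this, choose a basis whose absolute determinant is at least half the supremum, and apply Cramer's rule.

Let $w_1,\dots,w_{p'}$, with $p'\le p$, be such a basis for $V$. For each $u\in V$, fix a subspace $L_u$ as in the definition of $V$. For $J\subseteq\{1,\dots,p'\}$, put $L_J=\sum_{i\in J}L_{w_i}$.

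*Step 1: finitely many subspaces suffice.* Fix $u\in V$. For $i\le p'$ and $f\in\mathcal H$ with $\|f\|\le1$, define $b_{i,f}\in\mathbb R^p$ by

$$
b_{i,f}^\top v=\langle T(u,w_i,v),f\rangle .
$$

By symmetry of $T$, the vector $b_{i,f}$ is within $\rho$ of $L_u$ and also within $\rho$ of $L_{w_i}$.

Apply the spanner fact to the vectors $\Pi_{L_u}b_{i,f}$. It selects at most $2d$ of them. Let $J$ be the set of their indices $i$. Each selected vector is within $2\rho$ of $L_J$. Hence, for all $i$ and $f$,

$$
\operatorname{dist}(b_{i,f},L_J)\le\rho+2d\cdot2\cdot2\rho\le10d\rho .
$$

Expanding $w\in V$ in the basis $(w_i)$ gives

$$
\|T(u,w,v)\|\le20pd\rho\,\|v\|\qquad\text{for all }w\in V,\ v\in\mathbb R^p,\ v\perp L_J. \tag{D}
$$

Let $V_J$ be the set of $u\in V$ that satisfy (D). We have shown that the sets $V_J$ with $|J|\le2d$ cover $V$.

*Step 2: each $V_J$ is close to a small subspace.* Let $\mathcal K$ be the closed convex hull of $V_J\cup(-V_J)$. By linearity in its first two arguments, (D) extends to $u,w\in\mathcal K$. In particular,

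$$
\|T(u,u,u)\|\le20pd\rho\,\|u\|\qquad\text{for }u\in\mathcal K\cap L_J^\perp. \tag{E}
$$

By the theorem of John (1948), there is a centered ellipsoid $\mathcal E$ in the span of $\mathcal K$ with $\mathcal E\subseteq\mathcal K\subseteq\sqrt p\,\mathcal E$. Let $E_J$ be spanned by the axes of $\mathcal E$ with half-length above $1/p$. Then $\mathcal K$ is within $p^{-1/2}$ of $E_J$, and it contains the ball of radius $1/p$ in $E_J$.

Suppose that $\dim E_J>h+4d^2$. Since $\dim L_J\le4d^2$, the space $E_J\cap L_J^\perp$ has dimension at least $h+1$. It therefore contains $u$ with $\|u\|=1/p$ and $\|T(u,u,u)\|\ge\kappa_h/p^3=21d\rho$. But (E) bounds this norm by $20d\rho$.

Hence $\dim E_J\le h+4d^2$. There are at most $(ep/d)^{2d}$ sets $J$, which proves the claim. ∎

### A.6 Theorem 4.7

Write $A=T[\bar\alpha]$. Let $\Pi$ project onto $\ker A$ and $\Pi'$ onto $(\operatorname{ran}A)^\perp$. Define the linear map $\mathcal Ju=\Pi'\,T[u]\,\Pi$ for $u\in\mathbb R^p$.

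*Step 1: $\dim\ker\mathcal J\le g(P)+d$.* Let $u\in\ker\mathcal J\cap\ker A$. Then $T[u]u=Av$ for some $v\in\mathbb R^p$. This means that $T(u,u,w)=T(\bar\alpha,v,w)$ for all $w$. Taking $w=u$ and using $Au=0$ gives

$$
T(u,u,u)=T(\bar\alpha,u,v)=0 .
$$

By Lemmas B.2(b) and B.1, $u^\top X$ is Gaussian. So $\ker\mathcal J\cap\ker A$ has dimension at most $g(P)$, and $\ker A$ has codimension $d$.

*Step 2: expansion of the penalty.* Write operators in blocks with respect to $(\ker A)^\perp\oplus\ker A$ and $\operatorname{ran}A\oplus(\operatorname{ran}A)^\perp$. For small $E$, the operator $A+E$ has rank at most $d$ exactly when $E_{22}=E_{21}(A_{11}+E_{11})^{-1}E_{12}$. Moreover, a nearest operator of rank at most $d$ to $A+E$ is within $2\|E\|$ of $A$. Together these facts give

$$
\operatorname{dist}(A+E,\{\operatorname{rank}\le d\})=\|\Pi'E\Pi\|+O(\|E\|^2). \tag{F}
$$

*Step 3: the limit.* Let $r_0=\max\{3,\mu\sqrt p/\rho(P)^2\}$, with $\rho(P)$ from App. A.3. For $r>r_0$, Lemma B.3 shows that $m\|\hat\alpha-\alpha\|^2$ is uniformly integrable, and hence tight.

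Let $\boldsymbol\varepsilon=y_I-X_I\alpha$. By the central limit theorem in Hilbert space,

$$
m^{-1/2}X_I^\top\boldsymbol\varepsilon\Rightarrow\sigma G,\qquad\sqrt n\,\Pi'(\hat T-T)[\bar\alpha]\Pi\Rightarrow\zeta .
$$

Here $G\sim\mathcal N(0,I_p)$, and $\zeta$ is an independent centered Gaussian element with $\mathbb E\|\zeta\|^2\le6\mu$.

Put $a=\alpha+u/\sqrt m$. Since $\|\alpha\|<1$, the constraint in (3) is eventually inactive on each compact set of $u$. By (F), the objective in (3) minus $\|\boldsymbol\varepsilon\|^2$ converges in distribution, uniformly on compact sets, to

$$
\|u\|^2-2\sigma u^\top G+\mu^{-1}\|\zeta-\sqrt r\,\mathcal Ju\|^2 .
$$

This function is strictly convex. With $H_r=r\mathcal J^*\mathcal J/\mu$, tightness and the argmin theorem give

$$
\sqrt m(\hat\alpha-\alpha)\Rightarrow u_*=(I_p+H_r)^{-1}\big(\sigma G+\mu^{-1}\sqrt r\,\mathcal J^*\zeta\big).
$$

By uniform integrability, $m\,\mathrm{MSE}(\hat\alpha)\to\mathbb E\|u_*\|^2$.

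If $\mathcal J=0$, Step 1 finishes the proof. Otherwise, let $\theta$ be the least positive eigenvalue of $\mathcal J^*\mathcal J/\mu$. Then $\operatorname{tr}(I_p+H_r)^{-2}\le\dim\ker\mathcal J+p/(r\theta)$. Also, $(I_p+H_r)^{-1}\sqrt{r/\mu}\,\mathcal J^*$ has squared operator norm at most $1/(r\theta)$. Hence

$$
\mathbb E\|u_*\|^2\le\big(g(P)+d\big)\sigma^2+\frac{p+6}{r\theta}.\qquad∎
$$

## B Additional Lemmas

**Lemma B.1.** *If $u\in\mathbb R^p$ and $\partial_u^NF=0$ on $O$ for some $N\ge1$, then $u^\top X$ is Gaussian.*

*Proof.* On a smaller ball, every mollification of $F$ is smooth and satisfies the same equation. Its restriction to the line through $u$ is thus a polynomial of degree below $N$. The mollifications converge locally uniformly, so $t\mapsto F(tu)$ is a polynomial near $0$.

Marcinkiewicz's theorem states that a characteristic function equal to the exponential of a polynomial near $0$ is that of a possibly degenerate Gaussian (Kagan et al., 1973). ∎

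**Lemma B.2.** *(a) In model (1), for any feature map, $T[\bar\alpha]v=0$ for all $v\perp\operatorname{col}(B)$. In particular, $\operatorname{rank}T[\bar\alpha]\le d$.*

*(b) For Fourier features and any law with $\mathbb E\|R\|^3<\infty$, the tensor $T$ is represented by a continuous function of $t$. On $O$ this function equals $i\varphi(t)^3\nabla^3F(t)$.*

*Proof.* (a) Decompose $R_i=R_i'+R_i''$ as in (A), and let a tilde denote subtraction of the average over the triple. Then

$$
\Gamma(\bar\alpha,v,w)=\tfrac32\sum_i(\bar\alpha^\top\tilde R_i'')(v^\top\tilde R_i')(w^\top\tilde R_i'+w^\top\tilde R_i'').
$$

A cyclic shift of $(R_1',R_2',R_3')$ preserves the joint law of all summands and leaves $S$ unchanged. The sum of the last display over the three shifts is

$$
\tfrac32\sum_{i,j}(\bar\alpha^\top\tilde R_i'')(v^\top\tilde R_j')(w^\top\tilde R_j'+w^\top\tilde R_i'').
$$

This is zero because $\sum_i\tilde R_i''=\sum_j\tilde R_j'=0$. Hence $\mathbb E[\Gamma(\bar\alpha,v,w)\psi(S)]=0$.

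(b) The function $t\mapsto\mathbb E[\Gamma e^{it^\top S}]$ is continuous by dominated convergence. For $t\in O$, the complex measure $e^{it^\top z}P(dz)/\varphi(t)$ has total mass one. Under it, the $l$-th moment of $w^\top R$ is $m_l=i^{-l}\partial_w^l\varphi(t)/\varphi(t)$. Expanding $\Gamma$ gives

$$
\mathbb E[\Gamma(w,w,w)e^{it^\top S}]=\varphi(t)^3(m_3-3m_1m_2+2m_1^3)=i\varphi(t)^3\partial_w^3F(t).
$$

Polarization completes the proof. ∎

**Lemma B.3.** *Consider a normalized model for which $V_\rho(T)$ is $s$-simple. If $n\ge\max\{3,\ \mu\sqrt p\,m/\rho^2\}$, then $\mathrm{MSE}(\hat\alpha)\le Cs/m$. For a fixed model, $m\|\hat\alpha-\alpha\|^2$ is uniformly integrable along any such sequence with $m\to\infty$.*

*Proof.* Write $V=V_\rho(T)$, $\delta=\hat\alpha-\alpha$, $\lambda=n/\mu$ and $\xi=\|\hat T-T\|$. Let $\boldsymbol\varepsilon=y_I-X_I\alpha$ and $\eta=X_I^\top\boldsymbol\varepsilon$. Then

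$$
\mathbb E\lambda\xi^2\le n/\lfloor n/3\rfloor\le5,\qquad\mathbb E\|\eta\|^2\le mp .
$$

Let $D(a)$ be the distance of $T[\bar a]$ from the operators of rank at most $d$. Lemma B.2(a) gives $D(\alpha)=0$, and $|\hat D(a)-D(a)|\le\sqrt2\,\xi$ for $\|a\|\le1$. Comparing the objective (3) at $\hat\alpha$ and at $\alpha$ yields

$$
\|X_I\delta\|^2+\lambda\hat D(\hat\alpha)^2\le2\eta^\top\delta+2\lambda\xi^2. \tag{G}
$$

*Step 1: the design on $V$.* Let $G\sim\mathcal N(0,I_p)$, and let $E$ range over the subspaces that make $V$ $s$-simple. Then

$$
\sup_{u\in V}|G^\top u|\le\max_E\|\Pi_EG\|+\|G\|/\sqrt p .
$$

We set the supremum to zero if $V$ is empty. Gaussian concentration and a union bound show that the right side has second moment at most $Cs$. Given $\boldsymbol\varepsilon$, the vector $\eta$ is distributed as $\|\boldsymbol\varepsilon\|G$. Thus $\Xi=\sup_{u\in V}|\eta^\top u|$ satisfies $\mathbb E\Xi^2\le Cms$.

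The theorem of Gordon (1988) states that, with probability at least $1-e^{-t^2/2}$,

$$
\inf_{u\in V}\|X_Iu\|\ge\sqrt{m-1}-\mathbb E\sup_{u\in V}G^\top u-t .
$$

So there is a universal $C_1$ such that, for $m\ge C_1s$, the event $\Omega=\{\|X_Iu\|^2\ge m/4\ \forall u\in V\}$ has probability at least $1-e^{-m/32}$. For $m<C_1s$, the risk bound follows from $\|\delta\|\le2$.

*Step 2: the case $D(\hat\alpha)\le\rho\|\delta\|$, with $\delta\neq0$.* The operator $T[\delta]=T[\bar\alpha]-T[\bar{\hat\alpha}]$ is within $\rho\|\delta\|$ of one of rank at most $2d$. Hence $\delta/\|\delta\|\in V$. On $\Omega$, inequality (G) gives $m\|\delta\|^2/4\le2\Xi\|\delta\|+2\lambda\xi^2$, and therefore

$$
m\|\delta\|^2\le64\,\Xi^2/m+16\lambda\xi^2 .
$$

*Step 3: the case $D(\hat\alpha)>\rho\|\delta\|$.* Now $\hat D(\hat\alpha)^2\ge\rho^2\|\delta\|^2/2-2\xi^2$. Put $b=\lambda\rho^2$, so that $b\ge m\sqrt p$. Then (G) gives $b\|\delta\|^2/2\le2\|\eta\|\|\delta\|+4\lambda\xi^2$, and therefore

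$$
m\|\delta\|^2\le16\|\eta\|^2/(mp)+16\lambda\xi^2 .
$$

*Step 4: conclusion.* In all cases,

$$
m\|\delta\|^2\le4m\mathbf 1_{\Omega^c}+64\,\Xi^2/m+16\|\eta\|^2/(mp)+16\lambda\xi^2 .
$$

Taking expectations proves the risk bound.

For uniform integrability, note that the first term tends to zero in $L^1$ and that $\Xi\le\|\eta\|$. Both $\|\eta\|^2/m$ and $\lambda\xi^2$ are squared norms of normalized sums of i.i.d. centered, square-integrable Hilbert space elements. They converge in distribution, and their means converge to the means of the limits. Hence they are uniformly integrable. ∎

## C Unknown Number of Confounders

Let $m\ge2$ and split the interventional sample into two nearly equal parts. On the first part, compute (3) for each rank $j=1,\dots,p$, and call the errors $\delta_j$. Choose the rank $\hat\jmath$ with the least residual sum of squares on the second part. Let that part have design $X'$ and size $m'$.

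Condition on the $\delta_j$. Apply Step 1 of Lemma B.3 to the second part, with $V$ the set of at most $p$ directions $\delta_j/\|\delta_j\|$. This set is $\log(ep)$-simple. On the corresponding event $\Omega$, comparison with the true rank $d$ gives

$$
\frac{m'}4\|\delta_{\hat\jmath}\|^2\le\|X'\delta_d\|^2+2\Xi\big(\|\delta_{\hat\jmath}\|+\|\delta_d\|\big).
$$

Treating small $m'$ and the event $\Omega^c$ as before, we obtain

$$
\mathbb E\|\delta_{\hat\jmath}\|^2\le C\big(\mathbb E\|\delta_d\|^2+\log(ep)/m\big).
$$

Since $\log(ep)\le d\log(ep/d)$, the bounds of Thms. 4.3 and 4.6 also hold for this estimator, which does not use $d$.
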